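# Stability and Generalization for $K$-Level Stochastic Optimization with Nonlinear Levels and Recourse: The Price of Depth Is an Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

$K$-level stochastic optimization nests $K$ expectations inside nonlinear maps. Its stability-based generalization bounds carry a factor $L_f^K$, where $L_f$ is the Lipschitz constant of a level, and they allow only one decision. We study convex problems whose levels are maxima of averages and in which a new decision may be taken at every level, as in robust and risk-averse control. With $n$ samples per level, we prove that the minimax excess risk is $\Theta(\sqrt{(1+H)/n})$. Here $H\le 2K\log L_f$ bounds the relative entropy with which the levels can reweight histories. The result needs no smoothness and holds in every dimension. It is attained by a one-pass recursive momentum algorithm whose value estimator is charged for the instability that it causes. For $K$-stage convex programs with nested mean–semideviation of weight $\kappa$, we obtain the minimax rate $\Theta(\sqrt{(1+\kappa^2K)/n})$. For nested conditional value-at-risk with tail probability $\alpha$, the rate lies between $\Omega(K/\sqrt{\alpha n})$ and $\tilde O(K^{3/2}/\sqrt{\alpha n})$.

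## 1 Introduction

Objectives in reinforcement learning and risk management often consist of several nested expectations. Stochastic recursive momentum (STORM) [7] is a standard tool for such problems, and its multi-level version SVMR (also called SMVR) [11] keeps recursive estimators at each level.

Pan et al. [15] asked how these estimators and the number of levels affect generalization. For smooth levels and a convex empirical risk, they obtain excess risk $O(\sum_k n_k^{-1/2})$ after about $\max_k n_k^{5/2}$ iterations, where $n_k$ is the sample size at level $k$. Their link between stability and generalization contains the factor $L_f^K$, and they give no lower bound.

In sequential applications a level is a time step. A maximum or a risk measure is applied at each step, and the decision maker acts again after each observation. These later decisions are called *recourse*. The levels are then nonsmooth, and their mean-square Lipschitz constants exceed one. Multiplying these constants gives bounds exponential in $K$. Covering arguments avoid the product, but depend on the dimension. This leaves two questions.

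> *Can such problems be learned with neither dimension dependence nor exponential dependence on $K$? If so, what does an additional level cost?*

Our contributions are as follows.

- We relate generalization to a stability notion that accounts for every reweighting of histories the levels can produce. We then give a one-pass algorithm with excess risk $O(\sqrt{(1+H)/n})$, both for the first decision and for the whole policy (Theorems 1–4).
- We prove a matching lower bound and show that strong convexity does not improve the worst-case rate (Theorems 5 and 6). A level therefore costs the entropy that it adds to $H$.
- We determine the minimax rate for multistage convex programs with nested mean–semideviation, jointly in $n$, $K$ and $\kappa$. We show that nested conditional value-at-risk (CVaR) is strictly harder, yet still polynomial in $K$ (Theorems 7 and 8). To our knowledge, these are the first bounds for such programs that are both dimension-free and polynomial in $K$.

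## 2 Related Work

**Algorithmic stability and generalization.** Stability gives dimension-free bounds [4], even in convex problems where empirical risk minimization overfits [8]. Yang et al. [21] extended this approach to two levels, and Pan et al. [15] to $K$ levels. For general problems on product distributions, Guo et al. [9] give bounds that require finite supports or a monotonicity property.

**Stochastic compositional and multistage optimization.** Zhang and Lan [23] obtain $O(\varepsilon^{-2})$ complexity for convex monotone levels and one decision, with constants that multiply across levels. The rate $\sqrt{\log m/n}$ for minimizing a maximum of $m$ expectations goes back to Nemirovski et al. [14]. Nested risk measures are developed in [17], and [5] studies sample complexity for static ones. Classical multistage bounds depend on the dimension [19], while dynamic stochastic approximation uses $\varepsilon^{-\Theta(K)}$ samples [12]. Şen et al. [18] evaluate nonsmooth nested expectations from $O(\varepsilon^{-2}\log^{2K-2}(1/\varepsilon))$ scenarios. The last three works allow dependent levels and count conditional samples. We follow [15] in assuming independent levels, each with a reusable dataset.

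**Techniques.** Gradient steps on entire policies appear in Zhang and Jaillet [22], under a fixed law of histories. Entropic smoothing on a tree comes from [10]. Drifting adversarial weights are also an obstacle in multi-distribution learning [24]. Our instability charge is related to the negative-regret and bonus arguments of [1, 13], and our two-sample average acts like the variance bonuses of [3].

## 3 Preliminaries and Warm Up

### 3.1 $K$-level Stochastic Optimizations with Recourse

We number levels from the outermost to the innermost. Level $k$ has a random variable $\nu_k\sim P_k$ and a finite index set $[m_k]$. The variables $\nu_1,\dots,\nu_K$ are independent. A *history* is $h_k=(\nu_1,b_1,\dots,\nu_k,b_k)$ with $b_j\in[m_j]$, and $h_0=\emptyset$. A *node* is a pair $o=(h_{k-1},\nu_k)$. Each node carries a *gate*
$$f_o(y)=\max_{p\in\mathcal P_o}\langle p,y\rangle,\qquad y\in\mathbb R^{m_k},$$
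where $\mathcal P_o$ is a nonempty closed convex set of probability vectors. Gates are exactly the coherent functions [2]: they are convex, monotone and positively homogeneous, and they commute with adding a constant.

After $h_k$ is observed, a decision is chosen from a compact convex set $\mathcal X_k\subset\mathbb R^{d_k}$, for $k=0,\dots,K$. Given a cost $c(x_{0:K},h_K)$, put $F_K=c$ and
$$F_{k-1}(x_{0:k-1},h_{k-1})=\mathbb E_{\nu_k}\,f_{o}\Big(\big(\min_{x_k\in\mathcal X_k}F_k(x_{0:k},(o,b))\big)_{b\in[m_k]}\Big),\qquad o=(h_{k-1},\nu_k). \tag{1}$$
We minimize $F=F_0$ and write $F_*=\min F$. The learner knows the cost and the gates, and receives a dataset $S$ with $n$ independent samples from each $P_k$. All spaces are standard Borel, the problem data are Borel, and minimizers and subgradients are selected measurably.

**Assumption 1 (Convexity and Lipschitz Continuity).** The cost takes values in $[0,B]$, is jointly convex in $x_{0:K}$, and satisfies
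$$|c(x,h)-c(x',h)|\le\sum_kL_k\|x_k-x'_k\|.$$
The set $\mathcal X_k$ has diameter at most $D_k$. We write $G_k=L_kD_k$, $G=\sum_kG_k$ and $R=B+G$.

The cost has a convex extension to the whole space with the same Lipschitz bound. We may therefore fix subgradients whose blocks satisfy $\|\partial_kc\|\le L_k$.

*Composition without recourse.* Consider the objective of [15],
$$F(x)=\mathbb Ef_1^{\nu_1}\big(\mathbb Ef_2^{\nu_2}(\cdots\mathbb Ef_K^{\nu_K}(x))\big). \tag{2}$$
Suppose that the coordinates of the innermost map are bounded, convex and Lipschitz, and that those of the other maps are gates. Then (2) is a case of (1), with $b_k$ indexing the inputs of the $k$-th map. General smooth compositions need not have this form, so neither our class nor that of [15] contains the other.

*Robust control.* If every gate is a maximum, (1) becomes
$$\min_{x_0}\mathbb E_{\nu_1}\max_{b_1}\min_{x_1}\mathbb E_{\nu_2}\max_{b_2}\cdots\min_{x_K}c .$$
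Risk-averse programs are reduced to (1) in Section 4.3.

### 3.2 Concept of Excess Risk

A *policy* $\pi$ assigns a decision $\pi(h_k)\in\mathcal X_k$ to every history. We write $c(\pi,h_K)$ for its cost along $h_K$. A *selector* $q$ assigns a vector $q_o\in\mathcal P_o$ to every node. It defines a law $\mathbb P_q$ on histories by drawing $\nu_k\sim P_k$ and then $b_k\sim q_o$. The symbol $\mathbb E_q$ always integrates over such a fresh history, with $S$ held fixed. The risk of a policy is
$$J(\pi)=\sup_q\mathbb E_q\,c(\pi,h_K).$$
By Lemma 1, $F(\pi(\emptyset))\le J(\pi)$ and $\min J=F_*$. A bound on $J(\pi)-F_*$ therefore also bounds the excess risk of the first decision.

Fix a reference probability vector $p^0_o$ with positive entries at each node. Let $\mathbb P_0$ be the resulting law of histories, with expectation $\mathbb E_0$.

**Assumption 2 (Entropy).** A number $H$ is known such that every selector satisfies
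$$\mathrm{KL}(\mathbb P_q\|\mathbb P_0)=\mathbb E_q\sum_{k=1}^K\mathrm{KL}(q_{o_k}\|p^0_{o_k})\le H,\qquad o_k=(h_{k-1},\nu_k).$$

**Remark 1.** Uniform references always allow $H=\sum_k\log m_k$. Suppose instead that each gate is $L_f$-Lipschitz for the norm $(\sum_bp^0_by_b^2)^{1/2}$. Then every $p\in\mathcal P_o$ has $\sum_bp_b^2/p^0_b\le L_f^2$, and Jensen's inequality allows $H=2K\log L_f$.

### 3.3 Generalization of the $K$-level Optimization

For $\eta>0$, define the smoothed gate
$$\phi_o(y)=\max_{p\in\mathcal P_o}\Big\{\langle p,y\rangle-\tfrac1\eta\mathrm{KL}(p\|p^0_o)\Big\}.$$

**Algorithm 1.** Let $T=\lfloor n/2\rfloor$ and $\eta,\lambda>0$. Arrange the samples of level $k$ in pairs $(z^t_{k,1},z^t_{k,2})$ for $t\le T$. Set $u_0\equiv0$ and $W_0\equiv T$, and let $\pi_1$ be any policy. For $t=1,\dots,T$, do the following at all histories.

1. *Selector.* Let $q^t_o$ be the maximizer in $\phi_o(u_{t-1}(o,\cdot))$. Put $w_t(h_k)=\prod_{j\le k}q^t_{o_j}(b_j)/p^0_{o_j}(b_j)$.
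2. *Step sizes.* Put $W_t=W_{t-1}+w_t$, $\ \sigma_t=w_t/(\lambda W_t)$ and $\epsilon_t=\min\{1,\sigma_t\}$.
3. *Charged cost.* Put $r_t(h_K)=c(\pi_t,h_K)-\sum_{k=0}^KG_k\epsilon_t(h_k)$.
4. *Value estimator.* Put $\Delta_t(h_K)=r_t(h_K)$. For $k=K,\dots,1$ and nodes $o$ of level $k$, compute
$$\Delta_t(o)=\phi_o\big(u_{t-1}(o,\cdot)+\Delta_t(o,\cdot)\big)-\phi_o\big(u_{t-1}(o,\cdot)\big),$$
$$\Delta_t(h_{k-1})=\frac1\eta\log\Big(\frac12\sum_{i=1}^2e^{\eta\Delta_t(h_{k-1},z^t_{k,i})}\Big).$$
Set $u_t=u_{t-1}+\Delta_t$ on histories.
5. *Decisions.* Extend $h_k$ to $h_K$ by taking $\nu_j=z^t_{j,1}$ and $b_j\sim q^t_{o_j}$ for $j>k$. Let $v_t(h_k)$ be the mean of $\partial_kc(\pi_t,h_K)$ over these indices. Set
$$\pi_{t+1}(h_k)=\Pi_{\mathcal X_k}\Big[\pi_t(h_k)-\sigma_t(h_k)\frac{D_k}{L_k}v_t(h_k)\Big].$$
Blocks with $G_k=0$ stay fixed.

The output is $A(S)=\frac1T\sum_t\pi_t$, together with the risk estimate $\hat F_S=u_T(\emptyset)/T$.

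**Remark 2.** With one sample and no smoothing, Step 4 is the nested STORM recursion for $u_t/t$ with momentum parameter $1/t$. For problem (2) with uniform references, $u_t(h_k)$ depends only on $b_k$ when $k<K$. An iteration is then one forward and one backward sweep through the levels. With recourse, evaluating the output at a given history is a finite computation on the tree formed by that history and the samples. This tree can be exponentially large in $K$.

**Definition 1 (Stability).** Step 5 moves the decision at $h_k$ by at most $D_k\epsilon_t(h_k)$. The stability of level $k$ is
$$\bar\epsilon_k=\sup_q\ \mathbb E_q\Big[\frac1T\sum_{t=1}^T\epsilon_t(h_k)\Big].$$

We split the excess risk into the generalization error $J(A(S))-\hat F_S$ and the optimization error $\hat F_S-F_*$. Assumptions 1 and 2 hold from now on.

**Theorem 1 (Generalization).** *Let $\eta R\le1/2$ and $\ell\ge0$. With probability at least $1-e^{-\ell}$,*
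$$J(A(S))-\hat F_S\le\sum_{k=0}^KG_k\bar\epsilon_k+\frac{3H+2\ell}{\eta T}.$$
*The inequality also holds in expectation with $\ell=0$.*

**Remark 3.** In contrast to Theorem 1 of [15], there is no product of Lipschitz constants and no separate variance term for each level. The exponential average in Step 4 has a small upward bias that offsets the sampling noise. The biases of all levels together are controlled by one application of Hoeffding's lemma.

## 4 Stability and Generalization

### 4.1 The Convex Setting

**Stability results.** The following bound holds for every dataset.

**Theorem 2 (Stability, Convex).** *For every $k$, we have $\bar\epsilon_k\le(H+\log2)/(\lambda T)$.*

**Generalization results.** We next bound the optimization error and combine the three estimates.

**Theorem 3 (Optimization, Convex).** *For $\ell\ge0$, with probability at least $1-2e^{-\ell}$,*
$$\hat F_S-F_*\le\lambda G+\frac58\eta R^2+\frac{2\ell}{\eta T}.$$
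*The inequality also holds in expectation with $\ell=0$.*

**Remark 4.** The gradient steps incur the error $\sum_t\sum_kG_k\mathbb E_{q^t}\epsilon_t(h_k)$. Theorem 2 does not control this sum, because $q^t$ changes with $t$ and can keep moving to histories that have had little training. The charge in Step 3 cancels the sum. It reappears in Theorem 1 under a single selector, where Theorem 2 applies.

**Theorem 4 (Excess Risk Bound, Convex).** *Let $n\ge2$, $\delta\in(0,1)$ and $\Lambda=1+H+\log(3/\delta)$. Run Algorithm 1 with $\lambda=\sqrt{\Lambda/T}$ and $\eta=2\lambda/R$. With probability at least $1-\delta$,*
$$F\big(A(S)(\emptyset)\big)-F_*\ \le\ J(A(S))-F_*\ \le\ 10\,(B+G)\sqrt{\frac{\Lambda}{n}}.$$
*With $\Lambda=1+H$, the same bound holds in expectation.*

**Theorem 5 (Lower Bound, Convex).** *For all $H\ge0$ and $n\ge1$ there is a problem (1), with $B,G\le1$ and entropy at most $H$, on which every learner has worst-case expected excess risk $\Omega(\min\{1,\sqrt{(1+H)/n}\})$.*

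Here and below, the worst case is over the distributions $P_k$, and implied constants are absolute.

**Remark 5.** By Remark 1, the upper bound is $O(R\sqrt{(1+K\log L_f)/n})$, after only $n/2$ iterations. The lower bound uses a single scalar decision, so recourse in any dimension adds nothing to the minimax rate. The constants $B$ and $G$ refer to the total cost. For a sum of $K$ unit-size costs that each couple consecutive decisions, both are $O(K)$.

### 4.2 The Strongly Convex Setting

Zhang and Lan [23] showed that strong convexity does not improve the exponent of $n$ when an outer level is nonsmooth. It does not remove the cost of depth either.

**Theorem 6 (Lower Bound, Strongly Convex).** *For every $K\ge2$ and $n\ge1$ there is a $K$-level problem with a $1$-strongly convex cost, $R\le7$ and $H\le K\log2$, on which every learner has worst-case expected excess risk $\Omega(\min\{1,\sqrt{K/n}\})$.*

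### 4.3 The Risk-Averse Setting

Let $\zeta_1,\dots,\zeta_K$ be independent, and let $c(x_{0:K},\zeta_{1:K})$ satisfy Assumption 1. For a risk measure $\rho$, the nested risk-averse program [17] minimizes $F=F_0$, where $F_K=c$ and
$$F_{k-1}(x_{0:k-1},\zeta_{1:k-1})=\rho_{\zeta_k}\Big[\min_{x_k}F_k(x_{0:k},\zeta_{1:k})\Big]. \tag{3}$$
We consider mean–semideviation and CVaR [16]:
$$\mathrm{MSD}_\kappa(Z)=\mathbb EZ+\kappa\,\mathbb E(Z-\mathbb EZ)_+,\qquad \mathrm{CVaR}_\alpha(Z)=\min_y\Big\{y+\tfrac1\alpha\mathbb E(Z-y)_+\Big\}.$$
The learner has $n$ samples of each $\zeta_k$ and outputs $\hat x_0$. Let $\mathfrak R_n(\rho)$ be the supremum of the minimax value of $\mathbb EF(\hat x_0)-F_*$ over all $K$-stage problems with $B,G\le1$. Dimensions and sample spaces are unrestricted.

**Theorem 7 (Mean–Semideviation).** *For $\kappa\in[0,1]$, some learner has expected excess risk $O(R\sqrt{(1+\kappa^2K)/n})$. Moreover,*
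$$\mathfrak R_n(\mathrm{MSD}_\kappa)=\Theta\Big(\min\Big\{1,\sqrt{\frac{1+\kappa^2K}{n}}\Big\}\Big).$$

**Theorem 8 (CVaR).** *For $\alpha\in(0,1/2]$, some learner has expected excess risk $\tilde O((G+KB)\sqrt{K/(\alpha n)})$, where $\tilde O$ hides logarithms of $n$ and $1/\alpha$. Moreover,*
$$\mathfrak R_n(\mathrm{CVaR}_\alpha)=\Omega\Big(\min\Big\{1,\frac{K}{\sqrt{\alpha n}}\Big\}\Big).$$

These two theorems concern the first decision. Solving again at every stage gives all the decisions, at a further polynomial cost.

**Corollary 1.** *A complete policy for (3) can be learned with expected nested excess risk $\tilde O(RK^2/\sqrt n)$ for mean–semideviation, and $\tilde O((G+KB)K^2/\sqrt{\alpha n})$ for CVaR.*

## 5 Conclusion

For convex $K$-level problems with coherent levels, depth affects the minimax excess risk through the relative entropy that the levels can generate. A recursive momentum estimator attains the optimal rate in one pass, even with a high-dimensional decision at every level. Three limitations remain. The CVaR bounds differ by a factor $\sqrt K$, apart from logarithms. We do not claim that the powers of $K$ in Corollary 1 are optimal. Finally, with recourse our algorithm is efficient in samples, but its running time can be exponential in $K$.

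## References

1. A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
2. P. Artzner, F. Delbaen, J.-M. Eber, D. Heath. Coherent measures of risk. *Math. Finance*, 1999.
3. M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
4. O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
5. C. Chávez, Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795.
6. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
7. A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
8. V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
9. C. Guo, Z. Huang, Z. G. Tang, X. Zhang. Generalizing complex hypotheses on product distributions. arXiv:1911.11936.
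10. S. Hoda, A. Gilpin, J. Peña, T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.*, 2010.
11. W. Jiang, B. Wang, Y. Wang, L. Zhang, T. Yang. Optimal algorithms for stochastic multi-level compositional optimization. ICML, 2022.
12. G. Lan, Z. Zhou. Dynamic stochastic approximation for multi-stage stochastic optimization. arXiv:1707.03324.
13. H. Luo, C.-Y. Wei, C.-W. Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS, 2021.
14. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
15. X. Pan, X. Li, J. Liu, T. Sun, K. Sun, L. Chen, Z. Qu. Stability and generalization for stochastic recursive momentum-based algorithms for (strongly-)convex one to $K$-level stochastic optimizations. arXiv:2407.05286.
16. R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2000.
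17. A. Ruszczyński, A. Shapiro. Conditional risk mappings. *Math. Oper. Res.*, 2006.
18. B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.
19. A. Shapiro. On complexity of multistage stochastic programs. *Oper. Res. Lett.*, 2006.
20. M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.
21. M. Yang, X. Wei, T. Yang, Y. Ying. Stability and generalization of stochastic compositional gradient descent algorithms. arXiv:2307.03357.
22. J. Zhang, P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.
23. Z. Zhang, G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076.
24. Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. COLT, 2024.

## Appendix A: Results Summary

The table assumes $B,G=O(1)$ and omits truncation at $1$.

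| Problem | Upper bound | Lower bound | Theorems |
|---|---|---|---|
| Gates of total entropy $H$ | $\sqrt{(1+H)/n}$ | $\sqrt{(1+H)/n}$ | 4, 5 |
| Binary gates, strongly convex cost | $\sqrt{K/n}$ | $\sqrt{K/n}$ | 4, 6 |
| Nested $\mathrm{MSD}_\kappa$ | $\sqrt{(1+\kappa^2K)/n}$ | $\sqrt{(1+\kappa^2K)/n}$ | 7 |
| Nested $\mathrm{CVaR}_\alpha$ | $\tilde O(K^{3/2}/\sqrt{\alpha n})$ | $K/\sqrt{\alpha n}$ | 8 |

## Appendix B: Useful Lemmas

We use four standard facts.

- **Change of measure.** If $\psi$ is bounded below, then $\mathbb E_Q\psi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\psi$.
- **Pythagorean inequality** [6]. If $p^*$ minimizes $\mathrm{KL}(\cdot\|\tilde p)$ over a closed convex set, then $\mathrm{KL}(p\|\tilde p)\ge\mathrm{KL}(p\|p^*)+\mathrm{KL}(p^*\|\tilde p)$ for every $p$ in that set.
- **Hoeffding's lemma.** If $X$ lies in an interval of length $a$, then $\mathbb Ee^{X-\mathbb EX}\le e^{a^2/8}$.
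- **Exponential moments.** If $\mathbb Ee^X\le1$, then $\mathbb EX\le0$ and $\Pr(X>\ell)\le e^{-\ell}$.

**Lemma 1.** *Every policy satisfies $F(\pi(\emptyset))\le J(\pi)$. Some policy $\pi^*$ satisfies $J(\pi^*)=F_*$.*

*Proof.* Given $\pi$, let $q_o$ attain the maximum in (1) along the decisions of $\pi$. Then $F_k(\pi,h_k)$ is a submartingale under $\mathbb P_q$, so $\mathbb E_qc(\pi,h_K)\ge F(\pi(\emptyset))$. Now let $\pi^*$ minimize $F_0$ and attain every minimum in (1). Under each selector, $F_k(\pi^*,h_k)$ is a supermartingale, so $J(\pi^*)\le F_*$. ∎

**Lemma 2.** *Let $p^*$ be the maximizer in $\phi_o(y)$. For every vector $d$,*
$$\min_bd_b\le\phi_o(y+d)-\phi_o(y)\le\frac1\eta\log\sum_bp^*_be^{\eta d_b}\le\max_bd_b.$$

*Proof.* Using $p^*$ in $\phi_o(y+d)$ gives the first inequality, and the last is immediate. Up to a constant, the objective defining $\phi_o(y)$ is $-\mathrm{KL}(p\|\tilde p)/\eta$, where $\tilde p_b\propto p^0_be^{\eta y_b}$. By the Pythagorean inequality, its value at $p\in\mathcal P_o$ is at most $\phi_o(y)-\mathrm{KL}(p\|p^*)/\eta$. Add $\langle p,d\rangle$, apply change of measure, and maximize over $p$. ∎

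**Lemma 3.** *If $Y,Y'$ are i.i.d. and lie in an interval of length $1/2$, then*
$$\mathbb E\exp\Big(\frac12\Big[\mathbb EY-\log\frac{e^Y+e^{Y'}}2\Big]\Big)\le1.$$

*Proof.* We may assume $\mathbb EY=0$. Put $M=(Y+Y')/2$ and $N=(Y-Y')/2$. Then $|M|\le1/2$, $|N|\le1/4$ and $\mathbb EM^2=\mathbb EN^2=:s$. The quantity to bound is $\mathbb E[e^{-M/2}(\cosh N)^{-1/2}]$.

Since $(1+a)^{-1/2}\le1-a/2+3a^2/8$ for $a\ge0$,
$$(\cosh N)^{-1/2}\le(1+N^2/2)^{-1/2}\le1-\tfrac29N^2 .$$
Taylor's theorem gives $\mathbb Ee^{-M/2}\le1+e^{1/4}s/8$. The quantity is therefore at most
$$1+s\big(\tfrac18e^{1/4}-\tfrac29e^{-1/4}\big)\le1,$$
because $e^{1/2}<16/9$. ∎

**Lemma 4.** *For every history $h$ of length $k$ and every $x^*\in\mathcal X_k$,*
$$\sum_{t=1}^Tw_t(h)\Big[\langle v_t(h),\pi_t(h)-x^*\rangle-G_k\epsilon_t(h)\Big]\le\frac\lambda2G_kW_T(h).$$

*Proof.* If $G_k=0$, both sides vanish. Otherwise rescale so that $L_k=D_k=1$, omit $h$, and put $d_t=\|\pi_t-x^*\|^2\le1$. The optimality condition of the projection gives
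$$\sigma_t\langle v_t,\pi_{t+1}-x^*\rangle\le\langle\pi_t-\pi_{t+1},\pi_{t+1}-x^*\rangle\le\tfrac12(d_t-d_{t+1}).$$
Multiply by $\lambda W_t$. Since $\|v_t\|\le1$ and $\|\pi_t-\pi_{t+1}\|\le\epsilon_t$, we obtain
$$w_t\big[\langle v_t,\pi_t-x^*\rangle-\epsilon_t\big]\le\tfrac\lambda2W_t(d_t-d_{t+1}).$$
As $W_t$ is nondecreasing, summation by parts gives $\sum_tW_t(d_t-d_{t+1})\le W_T$. ∎

**Lemma 5.** *Under $Q_0$, let an $M\times N$ array have independent Bernoulli$(p)$ entries. Under $Q_j$, let row $j$ have parameter $p'$ instead. Put $\chi=(p'-p)^2/(p(1-p))$. If $N\chi\le\log(1+M)$, then $Q_0$ and $\frac1M\sum_{j=1}^MQ_j$ are within total variation distance $1/2$.*

*Proof.* This is the usual second-moment argument. Under $Q_0$, the ratios $dQ_j/dQ_0$ are independent, with mean $1$ and second moment $(1+\chi)^N\le1+M$. Their average has variance at most $1$. The total variation distance is at most half its standard deviation. ∎

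## Appendix C: $K$-level Stochastic Optimizations

Let $\mathcal F_t$ be generated by the samples of the first $t$ iterations. The functions $q^t$, $\pi_t$, $\epsilon_t$ and $r_t$ are $\mathcal F_{t-1}$-measurable. Since $r_t\in[-G,B]$, Lemma 2 and backward induction show that every $\Delta_t$ lies in $[-G,B]$. Step 4 also has the following property.

> **(P)** The function $\nu\mapsto\Delta_t(h_{k-1},\nu)$ is determined by $\mathcal F_{t-1}$ and the samples of iteration $t$ at levels $k+1,\dots,K$. These are independent of $(z^t_{k,1},z^t_{k,2})$.

**Proof of Theorem 1.** Fix the dataset and any selector $q$. By convexity and $u_T(h_K)=\sum_tr_t(h_K)$,
$$T\,\mathbb E_qc(A(S),h_K)\le\mathbb E_qu_T(h_K)+T\sum_kG_k\bar\epsilon_k. \tag{4}$$
Define the estimation errors
$$e_t(h_{k-1})=\int\Delta_t(h_{k-1},\nu)\,P_k(d\nu)-\Delta_t(h_{k-1}),\qquad E(h_K)=\sum_{t=1}^T\sum_{k=1}^Ke_t(h_{k-1}).$$
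At each node the increments telescope in $t$. Since $\phi_o(0)\le0$,
$$\sum_t\Delta_t(o)=\phi_o(u_T(o,\cdot))-\phi_o(0)\ge\langle q_o,u_T(o,\cdot)\rangle-\tfrac1\eta\mathrm{KL}(q_o\|p^0_o).$$
Integrating over $\nu_k$ gives
$$u_T(h_{k-1})+\sum_te_t(h_{k-1})\ge\mathbb E_q\Big[u_T(h_k)-\tfrac1\eta\mathrm{KL}(q_{o_k}\|p^0_{o_k})\,\Big|\,h_{k-1}\Big].$$
Take $\mathbb E_q$ and sum over $k$. Then apply change of measure to $\eta E/2$. With $Z=\mathbb E_0e^{\eta E/2}$, this yields
$$\mathbb E_qu_T(h_K)\le u_T(\emptyset)+\frac H\eta+\mathbb E_qE\le u_T(\emptyset)+\frac{3H+2\log Z}{\eta}. \tag{5}$$
The variable $Z$ does not depend on $q$, so (5) holds for all selectors at once, including those chosen after seeing the data.

It remains to show $\mathbb E_SZ\le1$. Fix $h_K$. Reveal the sample pairs in order of increasing $t$ and, within an iteration, decreasing $k$. The error $e_t(h_{k-1})$ is determined once pair $(t,k)$ is revealed. By (P), Lemma 3 applies conditionally on the earlier pairs, with $Y=\eta\Delta_t(h_{k-1},z^t_{k,1})$. Hence $e^{\eta e_t(h_{k-1})/2}$ has conditional mean at most $1$.

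The product of these factors has mean at most $1$, and Fubini's theorem gives $\mathbb E_SZ\le1$. Thus $\mathbb E_S\log Z\le0$, and $\log Z\le\ell$ with probability at least $1-e^{-\ell}$. Combine (4) and (5), and take the supremum over $q$. ∎

**Proof of Theorem 2.** At every history,
$$\sum_t\epsilon_t\le\frac1\lambda\sum_t\frac{W_t-W_{t-1}}{W_t}\le\frac1\lambda\log\frac{W_T}{T}.$$
Each $w_t(h_k)$ is a likelihood ratio with respect to $\mathbb P_0$, so $\mathbb E_0W_T(h_k)=2T$. Change of measure gives $\mathbb E_q\log(W_T(h_k)/T)\le H+\log2$ for every selector $q$. ∎

**Proof of Theorem 3.** We first compare the estimator with the charged cost. By (P) and Lemma 2,
$$\mathbb E\big[e^{\eta\Delta_t(h_{k-1})}\mid\mathcal F_{t-1}\big]\le\int\sum_bq^t_{(h_{k-1},\nu)}(b)\,\mathbb E\big[e^{\eta\Delta_t(h_{k-1},\nu,b)}\mid\mathcal F_{t-1}\big]\,P_k(d\nu).$$
Iterating over $k$ and applying Hoeffding's lemma gives
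$$\mathbb E\big[e^{\eta\Delta_t(\emptyset)}\mid\mathcal F_{t-1}\big]\le\mathbb E_{q^t}e^{\eta r_t}\le\exp\big(\eta\,\mathbb E_{q^t}r_t+\eta^2R^2/8\big).$$
Multiplying over $t$, we find that with probability at least $1-e^{-\ell}$,
$$u_T(\emptyset)\le\sum_t\mathbb E_{q^t}r_t+\frac{\eta R^2T}8+\frac\ell\eta. \tag{6}$$

Next we bound the charged cost. With $\pi^*$ from Lemma 1, put
$$X_t=\sum_{k=0}^K\mathbb E_{q^t}\big\langle v_t(h_k),\pi_t(h_k)-\pi^*(h_k)\big\rangle\in[-G,G].$$
Apply Lemma 4 with $x^*=\pi^*(h_k)$, integrate under $\mathbb P_0$, and sum over $k$:
$$\sum_tX_t-\sum_t\sum_kG_k\mathbb E_{q^t}\epsilon_t(h_k)\le\lambda GT. \tag{7}$$
Because the levels are independent, $\mathbb E[v_t(h_k)\mid\mathcal F_{t-1}]=\mathbb E_{q^t}[\partial_kc(\pi_t,h_K)\mid h_k]$. Joint convexity and Lemma 1 now give
$$\mathbb E[X_t\mid\mathcal F_{t-1}]\ge\mathbb E_{q^t}\big[c(\pi_t,h_K)-c(\pi^*,h_K)\big]\ge\mathbb E_{q^t}c(\pi_t,h_K)-F_*.$$
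Together with (7) and the definition of $r_t$, this shows
$$\sum_t\mathbb E_{q^t}r_t\le TF_*+\lambda GT+\sum_t\big(\mathbb E[X_t\mid\mathcal F_{t-1}]-X_t\big).$$
By Hoeffding's lemma, the last sum is at most $\eta G^2T/2+\ell/\eta$ with probability at least $1-e^{-\ell}$. Insert this into (6), use $G\le R$, and divide by $T$. Both probabilistic steps come from exponential moment bounds, so they also hold in expectation with $\ell=0$. ∎

**Proof of Theorem 4.** Take $\ell=\log(3/\delta)$, or $\ell=0$ for the bound in expectation. If $\lambda\le1/4$, then $\eta R\le1/2$, and Theorems 1–3 give
$$J(A(S))-F_*\le\frac{G(H+\log2)}{\lambda T}+\lambda G+\frac{3H+4\ell}{\eta T}+\frac58\eta R^2\le\Big(2G+2R+\frac54R\Big)\lambda\le\frac{21}4R\lambda.$$
If $\lambda>1/4$, the final bound still holds because the excess risk is at most $B$. Finally, $T\ge n/3$ and $21\sqrt3/4<10$. ∎

## Appendix D: Risk-Averse Optimizations

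In both reductions we divide the samples of a stage equally among the levels that represent it. If a level receives fewer than two samples, the claimed bound follows from the trivial bound $B$.

**Proof of the upper bound in Theorem 7.** Replace stage $k$ by two levels, whose variables $\nu,\nu'$ are independent copies of $\zeta_k$. The first level has no decision and has the gate
$$f(y_1,y_2)=\frac{y_1+y_2}2+\frac\kappa2|y_1-y_2|,\qquad\mathcal P=\Big\{\Big(\frac{1+s}2,\frac{1-s}2\Big):|s|\le\kappa\Big\}.$$
The second has a single index and carries the decision $x_k$. In the cost, put $\zeta_k=\nu$ if the first index is $1$, and $\zeta_k=\nu'$ otherwise.

For a bounded function $Z$ of $\zeta_k$, these two levels return
$$\mathbb E_\nu f(Z(\nu),\mathbb EZ)=\mathbb EZ+\tfrac\kappa2\mathbb E|Z-\mathbb EZ|=\mathrm{MSD}_\kappa(Z).$$
By backward induction, (1) and (3) define the same $F$. With uniform references, each $p\in\mathcal P$ has relative entropy at most $\log(1+\kappa^2)\le\kappa^2$. Apply Theorem 4 with $H=\kappa^2K$. ∎

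**Proof of the upper bound in Theorem 8.** We represent CVaR by a search problem with a fee per draw, using the reservation-value idea of [20]. Put $m=1+\lceil\alpha^{-1}\log(3n)\rceil$. For i.i.d. copies $Z_1,\dots,Z_m$ of $Z\in[0,B]$, define
$$\rho_m(Z)=\min_{\tau\in[0,\alpha B]}\ \sup_N\ \mathbb E\big[Z_N+\tau(\alpha^{-1}-N)\big],$$
where $N$ ranges over randomized stopping times in $[m]$. We claim that
$$\big(1-(1-\alpha)^{m-1}\big)\mathrm{CVaR}_\alpha(Z)\le\rho_m(Z)\le\mathrm{CVaR}_\alpha(Z). \tag{8}$$

For the upper bound, let $y\in[0,B]$ attain the minimum defining CVaR, and put $\tau=\mathbb E(Z-y)_+\le\alpha B$. We have $Z_N\le y+\sum_{j\le N}(Z_j-y)_+$. Wald's identity gives $\mathbb EZ_N\le y+\tau\mathbb EN$, so $\rho_m(Z)\le y+\tau/\alpha$.

For the lower bound, stop at the first draw in the upper $\alpha$-tail, randomizing at an atom if necessary, and stop at $m$ in any case. Then $\mathbb EN\le1/\alpha$. Given $N<m$, the mean of $Z_N$ is $\mathrm{CVaR}_\alpha(Z)$. This proves (8).

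Let $F^{(m)}$ be defined by (3) with $\rho_m$. By (8), all its intermediate values lie in $[0,B]$. CVaR is monotone and commutes with constants, so induction gives
$$0\le F-F^{(m)}\le KB(1-\alpha)^{m-1}\le KB/n.$$

We now write $F^{(m)}$ in the form (1). Represent stage $k$ by a trivial level carrying the decision $\tau_k\in[0,\alpha B]$, followed by $m$ levels that draw copies of $\zeta_k$. The last of these carries $x_k$. At draw $j<m$, if no stop has occurred, the gate is the maximum over "stop" and "continue", and the reference probability of stopping is $1/(m-j+1)$. All other gates equal their reference averages, and their indices are ignored.

Let $N_k$ be the stopping index, with $N_k=m$ if there is no earlier stop, and use draw $N_k$ as $\zeta_k$. Take the cost
$$c+\sum_k\tau_k(\alpha^{-1}-N_k).$$
It is jointly convex. Earlier fees pass through all gates as constants, so backward induction for optimal stopping identifies the objective with $F^{(m)}$.

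Each $N_k$ is uniform under $\mathbb P_0$. Every likelihood ratio is therefore at most $m^K$, and we may take $H=K\log m$. Each fee adds at most $\alpha mB$ to $G$ and to the length of the range of the cost. After shifting the cost by a constant, Theorem 4 gives excess risk
$$O\Big(\frac{KB}n+(R+K\alpha mB)\sqrt{\frac{m(1+K\log m)}n}\Big).$$
Since $\alpha m=O(\log(3n))$, the claim follows. ∎

**Proof of Corollary 1.** Split the data into $K$ independent blocks. For $k=0,\dots,K-1$, choose $x_k$ by applying the preceding learner to the remaining problem with a new block. Choose $x_K$ by exact minimization. Let $g_k\in[0,B]$ be the suboptimality of $x_k$ for $F_k$, given the earlier decisions and observations.

Both risk measures are maxima of expectations over densities bounded by $\Gamma$, where $\Gamma=2$ for mean–semideviation and $\Gamma=1/\alpha$ for CVaR. The nested risk of the policy equals $\mathbb E_Qc$ for a law $Q$ whose conditional densities are of this kind. Under $Q$, the conditional mean of $\min_{x_k}F_k$ is at most $F_{k-1}$. Telescoping gives $\mathbb E_Qc-F_*\le\sum_{k<K}\mathbb E_Qg_k$.

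Use the high-probability form of Theorem 4 with $\delta=\Gamma^{-K}/n$. Each block is independent of the problem to which it is applied. Hence $\Pr(g_k>\varepsilon)\le\delta$ over the data and a fresh $\zeta$, where $\varepsilon=\tilde O(RK/\sqrt n)$ or $\tilde O((G+KB)K/\sqrt{\alpha n})$, respectively. The density of $Q$ is at most $\Gamma^K$, so the expected excess risk is at most $K(\varepsilon+B/n)$. ∎

## Appendix E: Lower Bounds

We begin with a reduction for (3). Suppose that a function $Y(\zeta_{1:K})\in\{0,1\}$ has nested risk $v$ under a null distribution, and nested risk at least $v+\beta$ under each of $M$ alternatives. Suppose also that the null law of $S$ and the average alternative law are within total variation distance $1/2$.

Take one decision $x\in[0,1]$ and the cost
$$c=xY+(1-x)(v+\beta/2),$$
so that $B,G\le1$. The excess risk is $(1-x)\beta/2$ under the null and at least $x\beta/2$ under each alternative. The means of $x$ under the two laws of $S$ differ by at most $1/2$. Every learner therefore has worst-case expected excess risk at least $\beta/8$.

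**Proof of the lower bound in Theorem 7.** Put $K'=K-1$ and $M=\lceil\frac12e^{\kappa^2K'/32}\rceil$. Choose $a^1,\dots,a^M\in\{\pm1\}^{K'}$ at pairwise Hamming distance at least $K'/4$. A greedy choice succeeds, since each word excludes at most a fraction $e^{-K'/8}$ of the cube.

Let $\zeta_1,\dots,\zeta_{K'}$ be uniform signs, and let $I$ be the index of the word nearest to them, with ties broken in a fixed way. Let $\zeta_K\in\{0,1\}^M$ have independent coordinates, and put $Y=\zeta_{K,I}$. Under the null, all coordinates have mean $1/4$. Under alternative $j$, coordinate $j$ has mean $1/4+\gamma$, where
$$\gamma=\min\Big\{\frac14,\sqrt{\frac{3\log(1+M)}{16n}}\Big\}. \tag{9}$$
Lemma 5 applies with $N=n$.

A Bernoulli$(p)$ variable has mean–semideviation $p+\kappa p(1-p)$, whose derivative is at least $1$ on $[0,1/2]$. Thus the last stage returns a constant $v$ under the null, and at least $v+\gamma\mathbf 1\{I=j\}$ under alternative $j$.

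For a function of a uniform sign,
$$\mathrm{MSD}_\kappa(Z)=\frac{Z_++Z_-}2+\frac\kappa4|Z_+-Z_-|.$$
The first $K'$ stages therefore dominate the expectation under which the $\zeta_l$ are independent with means $\kappa a^j_l/2$. Under this law, Hoeffding's inequality shows that a given word $a^i$ with $i\ne j$ is at least as near as $a^j$ with probability at most $e^{-\kappa^2K'/32}$. By a union bound, $I=j$ with probability at least $1/2$.

We may thus take $\beta=\gamma/2$. Since $\log(1+M)=\Omega(1+\kappa^2K)$, the bound follows. ∎

**Proof of Theorem 5.** Choose $K=\max\{1,\lceil H\rceil\}$ and $\kappa=\sqrt{H/K}$. Take the preceding instance for $2n$ samples per stage, and represent it in the form (1) as in Appendix D. It has $n$ samples per level and entropy at most $H$. ∎

**Proof of Theorem 6.** Give levels $1,\dots,K-1$ constant variables and binary maximum gates. Let $I$ encode $(b_2,\dots,b_{K-1})$, so that it takes $M=2^{K-2}$ values. Level $K$ has one index and draws $\nu_K\in\{0,1\}^M$. Use the same null and alternatives as above, with $\gamma$ from (9).

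With $\theta=1/4+\gamma/2$ and $x\in[-1,1]$, take
$$c=\frac{1+x^2}2+\begin{cases}x+\nu_{K,I},&b_1=1,\\ \theta-x,&b_1=2.\end{cases}$$
Then $B\le3$, $G\le4$ and $H\le(K-1)\log2$. Up to constants, $F(x)$ equals $x^2/2+|x-\gamma/4|$ under the null, and $x^2/2+|x+\gamma/4|$ under each alternative.

The excess risk is at least $\gamma/4-\gamma^2/32\ge\gamma/5$ if $x\le0$ under the null, or if $x>0$ under an alternative. By Lemma 5, such an error has probability at least $1/4$ under some hypothesis. The worst-case expected excess risk is therefore at least $\gamma/20=\Omega(\min\{1,\sqrt{K/n}\})$. ∎

**Proof of the lower bound in Theorem 8.** Put $K_1=\lfloor K/2\rfloor$, $K_2=K-K_1$ and $M=2^{K_1}$. The first $K_1$ stages are uniform signs that encode $I\in[M]$. Each remaining stage draws $\zeta_k\in\{0,1\}^M$ with independent coordinates. Set
$$Y=\prod_{k>K_1}\zeta_{k,I},\qquad\gamma=\min\Big\{\frac1{2K_2},\frac1{4\sqrt{\alpha n}}\Big\}.$$
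Under the null, every coordinate has mean $\alpha(1-\gamma)$. Under alternative $j$, coordinate $j$ has mean $\alpha$ at all of the last $K_2$ stages.

In Lemma 5 we have $N=nK_2$ and $\chi\le4\alpha\gamma^2$. Hence $N\chi\le K_2/4\le\log(1+M)$, and the lemma applies.

For $p\le\alpha$, the CVaR of a Bernoulli$(p)$ variable is $p/\alpha$. Since $\alpha\le1/2$, CVaR over a uniform sign is a maximum. The nested risk of $Y$ is therefore $(1-\gamma)^{K_2}$ under the null and $1$ under each alternative. We may take
$$\beta=1-(1-\gamma)^{K_2}\ge K_2\gamma/2=\Omega\big(\min\{1,K/\sqrt{\alpha n}\}\big).\qquad∎$$
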